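# From Robust Sets to Robust Rules: A Sharp Threshold for Feature Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of hypotheses is $K$-robust if, whichever $K$ features are lost, some member is still accurate. We ask when such a set yields a *single* rule that tolerates $k$ corrupted features without being told which they are. Coding theory suggests that $K=2k$ is enough. For hypotheses that read $r$ features and have small constant error, we show that the threshold is instead $K=(2+o(1))rk$, uniformly in $r$. Above it, a majority vote of hypotheses on disjoint features succeeds. Below it, there are problems on which every rule fails, even if a fixed set of features is merely copied from another random example. For fixed $r$ this happens with hypotheses of error $k^{-\Omega(1/\log\log k)}$. When $K$ is a constant multiple of $k$ and $r$ is large, we show that the error needed to guarantee a robust rule is $k^{-\Theta(r)}$.

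## 1. Motivation

Picture a hospital that keeps many risk scores, each computed from a few measurements. When some measurements are missing, a doctor picks a score that does not need them. Now suppose that part of a chart has been silently overwritten with another patient's values. Some scores are still reliable, but nobody knows which. How much protection against the first accident is needed to survive the second?

O'Sullivan, Langford, Caruana and Blum (2000) model the first kind of protection with *robust sets* of hypotheses. In a footnote they remark that a single robust rule, possibly a weighted vote, would be preferable but seems harder to analyze. Their FeatureBoost algorithm seeks such a rule heuristically. If the hypotheses never err, one corrupted feature costs two missing ones, as in an error-correcting code. What is the exchange rate when each hypothesis errs occasionally?

We find that for hypotheses reading $r$ features, one corrupted feature costs $2r$ missing ones. That this suffices is a short voting argument. Our main contribution is the converse, which holds against all prediction rules, whether or not they use the given hypotheses.

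The argument has four steps:

1. Define the accuracy at which a robust set guarantees a robust rule, and give two such rules.
2. Reduce impossibility results to a combinatorial object called a *screen*.
3. Construct three families of screens.
4. Deduce the threshold and bound the accuracy required below it.

## 2. A Framework for Robust Rules

A *problem* consists of a finite alphabet $\Sigma$, a distribution $D$ on $\Sigma^n$, and a target $c:\Sigma^n\to\{0,1\}$. A *rule* is any function $f:\Sigma^n\to\{0,1\}$. A set $H$ of hypotheses has *rank* $r$ if each $h\in H$ reads only a set $T_h$ of at most $r$ features. We call $H$ *$(K,\epsilon)$-robust* if every member has error at most $\epsilon$ and every set of at most $K$ features is disjoint from some $T_h$.

Such a set is $K$-robust in the sense of O'Sullivan et al., whatever corruption means. Their two theorems concern hypotheses that stay good while one or two features survive. Freezing the other inputs turns these into hypotheses of rank 1 or 2.

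We measure a rule in two ways.

- Its *adversarial error* $\mathrm{adv}_k(f)$ is the probability over $x\sim D$ that changing at most $k$ features can make $f$ disagree with $c(x)$.
- Its *substitution error* uses the milder corruption of O'Sullivan et al. Fix a set $S$ of features, draw $x$ and a donor $z$ independently from $D$, and overwrite $x$ on $S$ with the values of $z$. Then $\mathrm{sub}_k(f)$ is the probability that $f$ now disagrees with the original label, maximized over $|S|\le k$.

Clearly $\mathrm{sub}_k\le\mathrm{adv}_k$. Our guarantees hold for the larger quantity and our impossibility results for the smaller.

Call a problem *$k$-hard* if $\mathrm{sub}_k(f)\ge 1/32$ for every rule $f$. The *critical error* $\epsilon^*(r,k,K)$ is the infimum of the $\epsilon$ for which some $k$-hard problem has a $(K,\epsilon)$-robust set of rank $r$. It is the error that the hypotheses must beat before their robustness implies that a good rule exists.

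Our first rule discards the features already used and asks for another hypothesis. O'Sullivan et al. suggest this approach as future work.

```
DISJOINTVOTE(H, K, r)
1   W ← {},  q ← ⌊K/r⌋ + 1
2   for i = 1, ..., q do
3       h_i ← a member of H that reads no feature in W
4       add the features read by h_i to W
    Output: the majority vote of h_1, ..., h_q
```

**Theorem 1** *Let $H$ be $(K,\epsilon)$-robust of rank $r$, with $K\ge(2+\eta)rk$ and $0<\eta\le1$. Then DISJOINTVOTE has $\mathrm{adv}_k\le 6\epsilon/\eta$.*

**Proof:** Step 3 always succeeds, since there $|W|\le r(q-1)\le K$. Changing $k$ features affects at most $k$ voters. So the vote can fail only if at least $q/2-k$ voters err on the clean example. By Markov's inequality this has probability at most $2\epsilon/(1-2k/q)$. Since $q>(2+\eta)k$, this is at most $6\epsilon/\eta$. ∎

Our second rule needs only $K\ge 2k$, but it demands much more accuracy.

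**Theorem 2** *Let $H$ be $(K,\epsilon)$-robust of rank $r$, where $K\ge2k$ is an integer, and let $t=\lfloor K/2k\rfloor$. Then some rule has $\mathrm{adv}_k\le 2\epsilon\binom{K+r}{r}^{1/t}$.*

**Proof:** Pass to a minimal robust subset of $H$. Each $h$ then has a set $W_h$ of at most $K$ features that misses $T_h$ and meets $T_{h'}$ for all $h'\ne h$. The set-pairs theorem of Bollobás (1965) says that such a system has at most $\binom{K+r}{r}$ pairs. Put $w=\binom{K+r}{r}^{-1/t}$.

Take any distribution on sets of at most $2k$ features, and let $p_h$ be the probability that a sample misses $T_h$. The union of $t$ independent samples always misses some $T_h$. Hence $\sum_h p_h^t\ge1$, and some $p_h\ge w$. By the minimax theorem, there is a distribution $\mu$ on $H$ such that any $2k$ features are ignored by hypotheses of total weight at least $w$.

Call $x$ *safe* if the hypotheses that err on it have weight less than $w/2$. A random example is unsafe with probability at most $2\epsilon/w$. Two safe points that differ in at most $2k$ features have the same label, because some hypothesis ignores those features and is right on both. Let the rule output the label of any safe point within Hamming distance $k$ of its input, if there is one. It is correct on every corruption of a safe example. ∎

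## 3. A Special Class of Problems

Our hard problems hide the label in a random set of features that each hypothesis is very likely to touch.

A *screen* with rank $r$, size $j$, gain $\lambda$ and leak $\epsilon$ is a finite set $V$ together with a random nonempty subset $S\subseteq V$ such that:

- $|S|\le j$ always;
- for every $W\subseteq V$ with $|W|\le\lambda j$, some $T\subseteq V\setminus W$ has $|T|\le r$ and $\Pr[S\cap T=\emptyset]\le\epsilon$.

Thus $j$ random points hit any one of the sets $T$ almost surely, while $\lambda j$ chosen points cannot hit them all.

**Lemma 1** *Given such a screen and any $k\ge j$, there is a $k$-hard problem over $\{0,1,2\}$ with a $(2\lambda(k-j),\epsilon)$-robust set of rank $r$.*

**Proof:** Replace each point of $V$ by $\lfloor k/j\rfloor$ clones, and let $S$ contain all clones of its points. Now $|S|\le k$. Call a set $T$ of at most $r$ clones *useful* if $\Pr[S\cap T=\emptyset]\le\epsilon$. A set of at most $\lambda(k-j)$ clones contains all clones of at most $\lambda j$ original points, so it misses some useful set.

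The features are a left and a right copy of the cloned set. The target is the parity of the largest feature value. To draw an example, take independent samples $S,S'$ and choose one of four types uniformly. Unlisted values are 0.

| Type | Left copy | Right copy | Label |
|---|---|---|---|
| I | 1 on $S$ | 1 on $S'$ | 1 |
| II | 2 on $S'$, 1 on $S\setminus S'$ | all 0 | 0 |
| III | all 1 | all 1 | 1 |
| IV | all 2 | all 2 | 0 |

For each useful $T$ in either copy, take the hypothesis that outputs the parity of the largest value on $T$. On each type it is correct unless $T$ misses one specified sample, so its error is at most $\epsilon$. A set of at most $2\lambda(k-j)$ features has at most $\lambda(k-j)$ in one of the copies. These hypotheses therefore form the required robust set.

For hardness, choose a copy by a fair coin and corrupt a third independent sample $S''$ in that copy. Consider two disjoint events, each of probability $1/32$.

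- The copy is left, the example has type I, and the donor has type IV. The rule sees 2 on $S''$ and 1 on $S\setminus S''$ on the left, and 1 on $S'$ on the right. The label is 1.
- The copy is right, the example has type II, and the donor has type III. The rule sees 2 on $S'$ and 1 on $S\setminus S'$ on the left, and 1 on $S''$ on the right. The label is 0.

Exchanging $S'$ and $S''$ shows that the two observations have the same distribution. So every rule errs with probability at least $1/32$. By averaging, it does so for some fixed choice of the copy and of $S''$. ∎

## 4. Screens

Throughout this section, $W$ is the set to be avoided and $U=V\setminus W$. We use the inequalities of Hoeffding, Azuma and McDiarmid in their standard forms (McDiarmid, 1989).

The first screen has gain close to $r$ and very small leak. Its points are matrices with $r$ rows, and $S$ consists of those whose first row nearly wins a random contest. Among the $r$ cyclic shifts of a matrix, one must win, and every dense set contains approximations to all the shifts of some matrix.

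**Lemma 2** *Fix $r\ge1$ and $0<\eta<1$. There is $\gamma>0$ such that, for all large $d$, some screen has rank $r$, size at most $d^{rd}$, gain $(1-\eta)r$ and leak $e^{-\gamma d}$.*

**Proof:** Divide the cube $[-\frac12,\frac12]^{r\times d}$ into subcubes of side $1/d$, and let $V$ be the set of their $d^{rd}$ centers. Write $u_1,\dots,u_r$ for the rows of $u$. For uniform $\sigma\in\{\pm1\}^d$ and a constant $\theta>0$, put
$$S=\{u\in V:\ \langle u_1,\sigma\rangle\ge\langle u_i,\sigma\rangle-\theta\sqrt d\ \text{ for all } i\}.$$
This set is nonempty. Negating a column preserves $V$, so $j=|S|$ does not depend on $\sigma$.

By the central limit theorem, $j/|V|$ tends to $\Pr[G_1\ge\max_iG_i-\theta]$, where the $G_i$ are independent centered Gaussians of variance $1/12$. This probability tends to $1/r$ as $\theta\to0$. Fix $\theta$ so that $j\le(1+\eta/2)|V|/r$ for large $d$. If $|W|\le(1-\eta)rj$, the subcubes centered in $U$ then have total volume at least $\eta/2$.

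We use concentration of measure on the cube (Ledoux, 2001). For every $\delta>0$ there is $\rho$, independent of the dimension, such that the Euclidean $\rho$-neighborhood of any subset of volume at least $\delta$ covers at least $1-\delta$ of the cube. Take $\delta=\min(\eta/2,1/(2r))$.

Cyclic shifts of the rows preserve volume. By a union bound, some matrix has all $r$ of its shifts $z^{(1)},\dots,z^{(r)}$ within distance $\rho$ of the subcubes centered in $U$. For $d\ge r$ the subcubes have diameter at most 1. So there are $u^{(i)}\in U$ with $\|u^{(i)}-z^{(i)}\|\le\rho+1$. Let $T$ consist of these points.

Each row $e$ of each difference $u^{(i)}-z^{(i)}$ has length at most $\rho+1$. By Hoeffding's inequality, all $r^2$ of these rows satisfy $|\langle e,\sigma\rangle|\le\theta\sqrt d/2$, except with probability at most
$$2r^2\exp\left(-\frac{\theta^2d}{8(\rho+1)^2}\right).$$
When they do, choose the shift $z^{(i)}$ whose first row has the largest inner product with $\sigma$. Then $u^{(i)}\in S$. ∎

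The size of that screen grows with $r$, so it says nothing when $r$ is large compared with $k$. The second screen removes this restriction by joining many small cubes along random partitions.

**Lemma 3** *For every $0<\eta<1$ there is $j_0$ such that, for every $r\ge1$, some screen has rank $r$, size at most $j_0$, gain $(1-\eta)r$ and leak $\eta$.*

**Proof:** Let $L=\lceil4/\eta\rceil$ and $b=\lceil9/\eta^2\rceil$. Choose an integer $m>18L/\eta^2$ with $b\sqrt{\ln L/(2m)}\le\eta/3$. Lemma 2 handles the finitely many $r<Lb$. For larger $r$, rounding down to a multiple of $b$ loses at most a $1/L$ fraction of $r$. It therefore suffices to obtain gain $(1-2/L)r$ when $b$ divides $r$.

*The partitions.* Take $Lr$ *cells* and $m$ independent random partitions of them into *groups* of size $Lb$. There are $mr/b$ groups in all, counted with multiplicity. For a set $C$ of $r$ cells, let
$$\Phi(C)=\sum_{\text{groups } g}\min(|C\cap g|,b).$$
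Each $|C\cap g|$ is hypergeometric with mean $b$ and variance at most $b$. Hence $\mathbb E\,\Phi(C)\ge(1-b^{-1/2})mr\ge(1-\eta/3)mr$.

Generate each partition from a random ordering of the cells, and reveal the positions of the cells of $C$ one at a time. Two outcomes of a step can be coupled by a transposition, which changes $\Phi(C)$ by at most 1. There are $mr$ steps, so Azuma's inequality gives
$$\Pr[\Phi(C)<(1-2\eta/3)mr]\le e^{-\eta^2mr/18}<2^{-Lr}.$$
We may thus fix partitions with $\Phi(C)\ge(1-2\eta/3)mr$ for every $C$.

*The screen.* Let $V$ consist of the pairs $(v,w)$, where $v$ is a cell and $w\in\mathbb Z_b^m$ is a word. Pick a uniform group $g$, say from the $l$-th partition, and put $S=\{(v,w):v\in g,\ w_l=0\}$. Then $j=|S|=Lb^m$ does not depend on $r$, and $|V|=rj$.

If $|W|\le(1-2/L)rj$, then $U$ has density at least $2/L$. So at least $r$ cells keep at least a $1/L$ fraction of their words in $U$. Let $C$ consist of $r$ such cells.

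*Choosing $T$.* We give each cell of $C$ a random word. For each group $g$ of the $l$-th partition, list the cells of $C\cap g$ and give them consecutive $l$-th letters modulo $b$. The starting letter is uniform and independent across groups. Each resulting word is uniform in $\mathbb Z_b^m$. A group receives the letter 0 with probability $\min(|C\cap g|,b)/b$, so the expected fraction of groups that receive it is at least $1-2\eta/3$.

Now replace each word by a nearest word, in Hamming distance, that its cell keeps in $U$. This distance is zero with probability at least $1/L$. If its mean is $\Delta$, McDiarmid's inequality gives $1/L\le e^{-2\Delta^2/m}$, so $\Delta\le\sqrt{(m\ln L)/2}$. Each changed letter affects one group. The expected fraction of groups affected is therefore at most
$$\frac{r\sqrt{(m\ln L)/2}}{mr/b}\le\frac\eta3 .$$
So some outcome gives $r$ points of $U$ that meet $S$ for at least a $1-\eta$ fraction of the groups. ∎

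The third screen has polynomially small leak. Here $S$ is determined by a hidden vector $x$. We will find a bounded number of points in $U$ such that, if $S$ misses them all, only a bounded number of candidates for $x$ remain.

We need one fact about intersecting families (Dinur et al., 2005, Lemma 2.5 in the arXiv version). *If $p<1-1/s$, there is $t=t(p,s)$ with the following property. On any finite ground set, a family that contains a $p$-biased random subset with probability at least $1/2$ has $s$ members, not necessarily distinct, with fewer than $t$ common elements.*

**Lemma 4** *For every $\lambda\ge1$ there is $r_0\ge4$ such that, for all large integers $Q$, some screen has rank $r_0$, size at most $Q^{9Q^2}$, gain $\lambda$ and leak $Q^{-Q^2/2}$.*

**Proof:** Let $b=10\lceil\lambda\rceil$, $s=2b$ and $t=t(1-1/b,s)$, and put $r_0=6st^49^{t^4}$. Let $m=Q^2$, and choose a prime $P$ with $m^2<P\le2m^2$. In $G=\mathbb F_P^{2m+1}$ define
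$$X=\{(1,x_1,x_1^2,\dots,x_m,x_m^2):\ x_1,\dots,x_m\in\{1,\dots,Q\}\}.$$

*The screen.* Write each $a\in\mathbb F_P$ with two digits $a_1,a_2$ in base $2m$. Encode it as the subset $e(a)=\{(1,a_1),(2,a_2)\}$ of $I=\{1,2\}\times\{0,\dots,2m-1\}$. Let $V=G\times\mathbb Z_b^I$. For uniform $x\in X$, put
$$S_x=\{(u,w)\in V:\ w_i=0\text{ for some } i\in e(\langle u,x\rangle)\}.$$
This set is nonempty and has at most $j=2|V|/b$ points. For large $Q$ we have $j\le|V|\le(2Q^4)^{2m+1}b^{4m}\le Q^{9m}$.

Fix $W$ with $|W|\le\lambda j\le|V|/5$. For $T\subseteq U$, let $Z(T)=\{x\in X:S_x\cap T=\emptyset\}$. Enlarging $T$ shrinks $Z(T)$. We will find $T$ with $|T|\le r_0$ and $|Z(T)|\le t^4$. The leak is then at most $t^4Q^{-m}\le Q^{-m/2}$.

*Step 1: every linear form can be confined to a short list.* Call $u\in G$ *rich* if $(u,w)\in U$ for at least half of all $w$. At least $3/5$ of $G$ is rich.

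For rich $u$, apply the fact above to the sets $\{i:w_i\ne0\}$ with $(u,w)\in U$. We obtain $s$ points of $U$ whose sets have fewer than $t$ common elements. If $S_x$ misses these points, both elements of $e(\langle u,x\rangle)$ are common elements. So $\langle u,x\rangle$ has at most $t^2$ possible values. Every $g\in G$ is a sum of two rich vectors, so $2s$ points of $U$ confine $\langle g,x\rangle$ to at most $t^4$ values.

*Step 2: some list cannot be shortened.* Let $N_\ell(g)$ be the least number of values that $\langle g,\cdot\rangle$ takes on $Z(T)$, over $T\subseteq U$ with $|T|\le\ell$. Let $N_\ell=\max_gN_\ell(g)$. These are nonincreasing nonnegative integers, and $N_{2s}\le t^4$. So $N_\ell=N_{9\ell}$ for some $\ell\le2s\cdot9^{t^4}$. Call this value $N\le t^4$. If $N=0$, some $Z(T)$ with $|T|\le\ell$ is empty and we are done.

Otherwise choose $g_0$ with $N_{9\ell}(g_0)=N$. Choose $T_0$ of size at most $\ell$ that confines $\langle g_0,x\rangle$ to a set $A$ of at most $N$ values. By the choice of $g_0$, we have $|A|=N$ and:

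> $(*)$ If $T_0\subseteq T\subseteq U$ and $|T|\le9\ell$, then $\langle g_0,\cdot\rangle$ takes every value of $A$ on $Z(T)$.

*Step 3: a value in $A$ determines every other form.* Given $g\in G$, add at most $\ell$ points to $T_0$ to confine $\langle g,x\rangle$ to at most $N$ values. The pair $(\langle g_0,x\rangle,\langle g,x\rangle)$ now lies in a set of at most $N^2$ pairs. Since $P>N^4$ for large $Q$, there is $\alpha\in\mathbb F_P$ for which $(a,a')\mapsto\alpha a+a'$ is injective on this set. Add at most $\ell$ more points to confine $\langle\alpha g_0+g,x\rangle$ to at most $N$ values. Call the result $T_g$, so that $|T_g|\le3\ell$.

On $Z(T_g)$ the pair takes at most $N$ values, and by $(*)$ its first entry takes $N$. So for each $a\in A$ there is a unique value $y_a(g)$ such that
$$x\in Z(T_g)\ \text{ and }\ \langle g_0,x\rangle=a\quad\Longrightarrow\quad\langle g,x\rangle=y_a(g).$$

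*Step 4: each $y_a$ is a point of $X$.* For any $g,g',g''$, apply $(*)$ to $T_g\cup T_{g'}\cup T_{g''}$. It shows that some $x\in X$ agrees with $y_a$ on all three forms. Taking $g''=g+g'$ shows that $y_a$ is additive, hence linear over the prime field. We may therefore regard $y_a$ as a vector, with $y_a(g)=\langle g,y_a\rangle$. Next, for each $l$, take the three forms that read the coordinates holding $1$, $x_l$ and $x_l^2$. This shows that $y_a\in X$.

*Step 5: one form identifies that point.* Write $y_{a,1},\dots,y_{a,m}\in\{1,\dots,Q\}$ for the parameters of $y_a$. Expanding the squares gives a vector $g_a\in G$ with
$$\langle g_a,x\rangle=\sum_l(x_l-y_{a,l})^2\qquad(x\in X).$$
As an integer this sum is below $mQ^2<P$. So it vanishes in $\mathbb F_P$ exactly when $x=y_a$.

Let $T=\bigcup_{a\in A}T_{g_a}$, which has at most $3\ell N\le r_0$ points. If $x\in Z(T)$, then $a=\langle g_0,x\rangle$ lies in $A$ and $\langle g_a,x\rangle=y_a(g_a)=0$. Hence $x=y_a$, and $|Z(T)|\le N\le t^4$. ∎

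## 5. Main Results

We can now locate the threshold.

**Theorem 3** *Fix $0<\eta<1$. For all $r,k\ge1$,*
$$\epsilon^*\big(r,k,(2+\eta)rk\big)\ge\eta/192,$$
*whereas*
$$\lim_{k\to\infty}\ \sup_{r\ge1}\ \epsilon^*\big(r,k,(2-\eta)rk\big)=0.$$

**Proof:** On a $k$-hard problem, Theorem 1 forces $6\epsilon/\eta\ge1/32$. This is the first claim.

For the second, take any $0<\delta\le\eta/4$ and apply Lemma 3 with $\delta$ in place of $\eta$. For every $r$ and every $k\ge j_0/\delta$, Lemma 1 gives a $k$-hard problem with a $(K,\delta)$-robust set of rank $r$, where $K\ge2(1-\delta)^2rk\ge(2-\eta)rk$. ∎

For fixed rank, the critical error falls almost polynomially as soon as $K$ drops below the threshold.

**Theorem 4** *Fix $r\ge1$ and $0<\eta<1$. There is $\gamma>0$ such that, for all large $k$,*
$$\epsilon^*\big(r,k,(2-\eta)rk\big)\le k^{-\gamma/\log\log k}.$$

**Proof:** Apply Lemma 2 with $\eta/4$ and the largest $d$ satisfying $d^{rd}\le\sqrt k$. Then $d=\Omega(\log k/\log\log k)$, which gives the stated leak. Lemma 1 gives robustness at least $2(1-\eta/4)r(k-\sqrt k)$, and this exceeds $(2-\eta)rk$ for large $k$. ∎

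Finally, when $K$ is any constant multiple of $k$ and $r$ is large, the accuracy demanded by Theorem 2 is necessary up to a constant factor in the exponent.

**Theorem 5** *For every $\lambda\ge2$ there are $\gamma>0$, $r_0$ and $k_0$ such that, whenever $k\ge k_0$ and $r_0\le r\le\sqrt k$,*
$$\tfrac1{64}(2k+1)^{-r}\ \le\ \epsilon^*(r,k,\lambda k)\ \le\ k^{-\gamma r}.$$

**Proof:** The lower bound follows from Theorem 2 with $K=2k$, since $\binom{2k+r}{r}\le(2k+1)^r$.

For the upper bound, apply Lemma 4 with gain $2\lambda$ and the largest $Q$ satisfying $Q^{9Q^2}\le\sqrt k$. Then $Q^{Q^2}=k^{1/18-o(1)}$. For large $k$, this screen has rank $r_0$, size $j\le\sqrt k$ and leak at most $k^{-1/40}$.

Let $q=\lfloor r/r_0\rfloor$. Take $2q$ disjoint copies of the screen, and let $S$ be the union of independent samples from them. A set of at most $2q\lambda j$ points has at most $2\lambda j$ points in each of at least $q$ copies. Choose a set $T$ in $q$ such copies and take the union. This gives a screen of rank $r$, size $2qj\le k/2$, gain $\lambda$ and leak $k^{-q/40}\le k^{-r/(80r_0)}$. Lemma 1 turns it into a $k$-hard problem with robustness at least $2\lambda(k-k/2)=\lambda k$. ∎

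## 6. Discussion

The gap between missing and corrupted features is already wide at rank 2. Lemmas 1 and 2 give problems in which *any* one percent of the features contains a pair that predicts the label with error tending to zero. Yet for every rule there is a fixed set, holding slightly more than a quarter of the features, whose substitution forces constant error.

Theorem 3 also bears on the design of ensembles. FeatureBoost uses overlapping feature sets and unequal weights, and these may well help on particular data. In the worst case they cannot lower the leading constant in the redundancy required. Neither can training on corrupted examples, since the impossibility holds for a learner that knows $D$ and $c$ exactly.

The constant $1/32$ reflects the weakness of random substitution. Against an adversary, the same screens force error $1/2$ with binary features. Let half the examples have type I and let the rest be all zero. The hypotheses of Lemma 1 become disjunctions and remain as robust. A rule that outputs 1 on some vector with at most $k$ ones can be fooled on the zero example. Any other rule can be fooled on every type I example by clearing the right copy.

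## 7. Related Work

Voting over feature subsets is an established defense. Mesterharm et al. (2019) and Hammoudeh and Lowd (2024) certify votes over disjoint subsets, and Theorem 1 is their argument combined with greedy selection. Levine and Feizi (2020) certify votes over random subsets. Mesterharm et al. also show that using all $r$-subsets minimizes the fraction of voters that an adversary can touch. That vote keeps an untouched majority when $n$ is about $rk/\ln2$, but it needs the hypotheses on typical subsets to be accurate. Their optimality result concerns votes, whereas Theorems 3–5 limit all rules.

Tramèr (2022) uses minimum-distance decoding to turn a detector for radius $2k$ into a classifier for radius $k$. The decoder in Theorem 2 follows that idea, and its game-theoretic view is in the spirit of Feige et al. (2015). Tramèr's premise is that most examples withstand all perturbations. A robust set promises only that each deletion is withstood by most examples. Our results measure the cost of this exchange of quantifiers.

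Screens are close to the gap examples for hypergraph vertex cover. The graphs of Frankl and Rödl (1987), and long-code gadgets like those of Khot and Regev (2008) and Bansal and Khot (2010), have small approximate covers but only large exact ones. For fixed $r$, such examples together with Lemma 1 would locate the threshold. Their random cover is chosen from logarithmically many coordinate sets, however, so their leak is at least inverse logarithmic in their size. Lemma 2 improves this to nearly polynomial, and Lemma 4 to polynomial at the cost of larger rank. Lemma 3 makes the size independent of the rank. We know of no earlier examples with these properties.

The constructions borrow several ideas. In Lemma 2, finding near-symmetric configurations by concentration goes back to Bollobás and Erdős (1976). Grids cut along many directions, and the exponent $1/\log\log k$, appear in the Ruzsa–Szemerédi graphs of Fischer et al. (2002). Lemma 4 uses the biased long code as in Dinur et al. (2005), and writes a form as a sum of two available ones as in the self-correction of Blum et al. (1993).

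## 8. Future Work

Our bounds do not determine the rate of decay just below the threshold. For fixed $r\ge2$ and $2k\le K\le(2-\eta)rk$, they place the critical error between $k^{-O(1)}$ and $k^{-\Omega(1/\log\log k)}$. Theorem 5 closes this gap only when $r$ is very large compared with $K/k$.

The rule in Theorem 2 searches a Hamming ball, and we do not know when it can be made efficient. It would also be useful to find natural conditions on $D$ under which a corrupted feature costs only a constant number of missing ones.

## 9. Summary

We asked when a robust set of hypotheses guarantees a single robust rule. For hypotheses that read $r$ features and have small constant error, tolerating $k$ corrupted features requires tolerating $(2+o(1))rk$ missing ones in the worst case. A majority vote on disjoint features attains this threshold. Below it, every rule can fail under random substitution even as the error of the hypotheses tends to zero.
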